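# On the nonexistence of uniform equilibria in games with incomplete information on payoffs and two informed players

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a finite three-person repeated game with observed actions and three payoff scenarios. Two players know the scenario, and the third holds the uniform prior. For some $\epsilon>0$, no strategy profile is an $\epsilon$-equilibrium along a sequence of discount factors tending to one, or of horizons tending to infinity. Uniform equilibria therefore need not exist when information is lacking on one side only, which settles the case left open by Renault (2001). The result persists under public cheap talk and small changes of the data. We extend it to a four-state inspection game in which the uninformed player controls the transitions and minimizes his worst-case cost over the three scenarios.

**Keywords:** Stochastic games; Incomplete information; Uniform equilibrium; Robust game theory; Security application

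## 1. Introduction

In many dynamic conflicts the payoffs are known to some participants and not to others. An inspector may know only that the losses from violations are described by one of a few scenarios, while the operators he inspects know which one applies. Kardeş [8] proposes a robust model of discounted stochastic games for such applications. In that model no player has private information, and equilibria are calculated for a given discount factor.

In this paper, we allow some players to know the payoffs, and we ask for an approximate equilibrium that remains valid as the players become patient. This matters because a discount factor is rarely easier to quantify than a payoff. For repeated games, that is, stochastic games with a single state, the answer is positive with one informed and one uninformed player [14]. With three or more informed players it is also positive, since they can announce the scenario and a single liar is outvoted. The difficult case has exactly two informed players. Each can expose a lie of the other, but the uninformed player cannot tell which of them lied. Renault [11] proves existence in this three-person model when there are two scenarios. To our knowledge, the case of more scenarios has remained open.

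Our main result is that existence fails with three scenarios. In our game each informed player has two actions, and the uninformed player has a large finite number of actions. When the prior is uniform or nearly so, there is an $\epsilon>0$ such that every strategy profile ceases to be an $\epsilon$-equilibrium once the players are patient enough. No restriction is placed on strategies.

The main difficulty is that the two informed players may release information gradually and simultaneously, over infinitely many periods. We avoid describing such exchanges. Instead, we record the likelihood of a play when player 1 behaves as in scenario $k$ and player 2 behaves as in scenario $l$. These likelihoods form a matrix of rank one. Equilibrium imposes five inequalities on this matrix, and we choose the payoffs so that they are incompatible.

The following subsections review earlier work and the equilibrium notion. Section 2 defines the game, and Section 3 contains the results and proofs. Section 4 treats an inspector who has no prior and uses robust optimization.

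### 1.1. Related literature

Repeated games with incomplete information originate in the work of Aumann, Maschler and Stearns, collected in [2]. For two players, one of whom is informed, [5] characterizes the equilibrium payoffs. Existence is proved by [15] for two scenarios and by [14] for any finite number. The closest work to ours is [11]. It shows that, with two informed players, one uninformed player and two scenarios, there is a completely revealing equilibrium or a joint plan equilibrium. It also shows that these two kinds of equilibria do not suffice for larger sets of scenarios. We exclude equilibria of every kind.

The classical nonexistence results have other causes. In [2,10], each of two players knows something that the other does not. In [13,16], the actions can change the state irreversibly. Our main example has a single state, and both informed players know everything. Its information is therefore nested, a condition under which [7] obtains $\epsilon$-equilibria in one-shot games. Robust game theory is introduced by [1] and is extended to discounted stochastic games by [8,9].

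Several of our tools have precedents. The use of limiting posteriors and of an informed player's indifference among his signals follows [5]. The constraint that arises when either of two players may have deviated appears in [6,11,12]. The rank-one identity is the cut-and-paste property of communication protocols; see [3]. For weak convergence of probability measures we refer to [4].

### 1.2. Equilibria for patient players

A stream of costs $c_1,c_2,\ldots$ is evaluated either by $(1-\beta)\sum_t\beta^{t-1}c_t$ or by $T^{-1}\sum_{t\le T}c_t$. A *uniform $\epsilon$-equilibrium* is a strategy profile that is an $\epsilon$-equilibrium for all large $T$, or for all $\beta$ close to 1. A *uniform equilibrium* has this property for every $\epsilon>0$, and convergence of its payoffs is usually required as well.

We exclude a weaker object. A sequence of evaluations is called *patient* if $\beta\to1$ or $T\to\infty$ along it. A **patient $\epsilon$-equilibrium** is a profile that is an $\epsilon$-equilibrium for every term of some patient sequence.

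## 2. Notation summary and problem setup

The set of scenarios is $K=\{A,B,C\}$. A scenario is drawn once, according to a prior $p$, and is told to players 1 and 2. In each period the three players simultaneously choose actions, forming a tuple $a\in\mathcal A$. Player $i$ incurs the cost $c^i_k(a)$ in scenario $k$, and all players minimize.

Each player may attach to his action a costless message from a finite set. An action together with a message is called a move. Moves are observed by everyone, and costs are not announced. Taking the message sets to be singletons gives the standard model.

A profile $\mathbf x$ consists of behavior strategies $x^1_k,x^2_k$, $k\in K$, and $x^3$. It is an $\epsilon$-equilibrium if no informed player can gain more than $\epsilon$ in any scenario, and player 3 cannot gain more than $\epsilon$ in expectation under $p$. For the priors considered here, measuring the gains of the informed players ex ante changes $\epsilon$ only by a constant factor.

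We now define the game $\Gamma$. Let

$$N=10^6,\qquad \eta=10^{-3},\qquad \rho=1+\eta,\qquad L=\rho N,\qquad R=20.$$

These constants are not optimized. Players 1 and 2 choose $a^1,a^2\in\{0,1\}$. Player 3 chooses a pair $(j,d)$ with $j\in\{0,\ldots,L+1\}$ and $d\in\{0,1,2,3\}$. Four functions $\xi,y,\sigma,\zeta$ on $\mathcal A$ are given by the following table.

| $d$ | $j$ | $\xi$ | $y$ | $\sigma$ | $\zeta$ | $\lambda=y+1-\sigma$ |
|---|---|---|---|---|---|---|
| 0 | $j<L$ | $j/L$ | $0$ | $1$ | $0$ | $0$ |
| 0 | $j\ge L$ | $1$ | $2$ | $1$ | $0$ | $2$ |
| 1 | $j<L$ | $j/L$ | $-5a^2$ | $1$ | $2-a^2$ | $-5a^2$ |
| 1 | $j\ge L$ | $1+a^1$ | $2+a^1$ | $1$ | $2-a^2$ | $2+a^1$ |
| 2 | $j\le L$ | $0$ | $-5a^2$ | $0$ | $2-a^2$ | $1-5a^2$ |
| 2 | $j=L+1$ | $2a^1$ | $1+(1+\rho)a^1$ | $\rho a^1$ | $2-a^2$ | $2+a^1$ |
| 3 | $j\le L$ | $0$ | $0$ | $0$ | $0$ | $1$ |
| 3 | $j=L+1$ | $0$ | $1$ | $0$ | $0$ | $2$ |

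Let $\tau=R^2\zeta$ if $d=1$, and $\tau=0$ otherwise. The functions $\xi,\sigma,\zeta,\tau$ are nonnegative. The costs of the informed players are as follows.

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| Player 1 | $\lambda$ | $\xi$ | $1-a^1$ |
| Player 2 | $\zeta$ | $-y$ | $-\xi-\tau$ |

Every action tuple satisfies

$$c^1_A+c^2_B=1-\sigma,\qquad c^1_B+c^2_C=-\tau. \tag{1}$$

The informed players can also guarantee the following bounds, whatever the others do:

$$\begin{aligned}
a^1=0&\ \Rightarrow\ \lambda\le2\text{ and }\xi\le1,&\qquad a^1=1&\ \Rightarrow\ c^1_C=0,\\
a^2=0&\ \Rightarrow\ y\ge0,& a^2=1&\ \Rightarrow\ \zeta\le1.
\end{aligned}\tag{2}$$

The costs of player 3 depend only on his own action and the scenario. Let $u_i=i/N$ for $1\le i\le L$, let $u_{L+1}=2$, and let $(w_1,w_2,w_3)=(1/R,1,R)$. Put

$$c^3_A=-j+\sum_{i=1}^d w_i,\qquad c^3_B=\sum_{i=1}^j u_i,\qquad c^3_C=-d.$$

For nonnegative weights $\theta=(\theta_A,\theta_B,\theta_C)$,

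$$\sum_k\theta_kc^3_k=\sum_{i=1}^j(u_i\theta_B-\theta_A)+\sum_{i=1}^d(w_i\theta_A-\theta_C).$$

The terms of each sum are nondecreasing in $i$. Hence $(j,d)$ minimizes this expression if and only if

$$u_j\theta_B\le\theta_A\le u_{j+1}\theta_B,\qquad w_d\theta_A\le\theta_C\le w_{d+1}\theta_A, \tag{3}$$

where inequalities with an undefined threshold are omitted. Thus a best response reports the odds of $A$ against $B$ through $j$, and the odds of $C$ against $A$ through $d$.

## 3. Nonexistence of equilibria

The argument runs as follows. In scenario $B$, any equilibrium leaves player 1 with a cost of almost 1, and he would like to claim that the scenario is $C$. By (1), a punishment for that claim rewards player 2 in scenario $C$. Player 2 must therefore already do well in $C$. This requires outcomes at which $C$ has become very likely while $A$ remains possible. Someone must supply the evidence for $C$, and must sometimes supply it in scenario $A$ as well. The costs are chosen so that neither informed player is willing to do so.

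We begin with necessary conditions. Functions on $\mathcal A$ are extended linearly to the simplex $\Delta(\mathcal A)$. We write $E[X;D]$ for $E[X\mathbf 1_D]$.

**Lemma 1.** *Suppose that, for every $\epsilon>0$, the game $\Gamma$ has a patient $\epsilon$-equilibrium for some finite message sets and some prior with $\max_k|p_k-1/3|\le\epsilon$. Then there are a random nonnegative matrix $(m_{kl})_{k,l\in K}$ and a random point $Z\in\Delta(\mathcal A)$ with the following properties. Here $\theta_k=m_{kk}$, and all functions of actions are evaluated at $Z$.*

*(a) $E\theta_k=1$ and $Em_{kl}\le1$. Almost surely, $\sum_k\theta_k=3$ and $m_{kl}m_{k'l'}=m_{kl'}m_{k'l}$ for all indices.*

*(b) Almost surely, every $(j,d)$ to which $Z$ gives positive probability satisfies (3).*

*(c) Almost surely, $\lambda\le2$ and $\zeta\le1$ if $\theta_A>0$; $\xi\le1$ and $y\ge0$ if $\theta_B>0$; and $a^1=1$ if $\theta_C>0$.*

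*(d) We have*

$$E[m_{BA}\sigma]\le E[\theta_A\sigma-(\theta_A-\theta_B)y], \tag{4}$$

$$E[m_{CB}\tau]\le E[\theta_C(\xi+\tau)-\theta_B\xi]. \tag{5}$$

*(e) If $c^1_k\ge0$ almost surely on $\{\theta_k>0\}$, then $E[m_{lk}c^1_k;\theta_k>0]\le E[\theta_kc^1_k]$ for every $l$. The same holds for $c^2_k$, with $m_{kl}$ in place of $m_{lk}$.*

**Proof.** Fix $\epsilon$ and a patient $\epsilon$-equilibrium $\mathbf x$. Let $P_{kl}$ be the distribution of the play under $(x^1_k,x^2_l,x^3)$. Put $P_k=P_{kk}$ and $P=(P_A+P_B+P_C)/3$, and let $E$ denote expectation under $P$. For a finite history $h$,

$$P_{kl}(h)=f_k(h)g_l(h)q(h),$$

where the three factors are the products of the probabilities of the moves of players 1, 2 and 3 along $h$.

Let $h_t$ be the history of the first $t$ periods. The ratio $P_{kl}(h_t)/P(h_t)$ is a nonnegative $P$-supermartingale. It converges almost surely to the density $m_{kl}$ of the part of $P_{kl}$ that is absolutely continuous with respect to $P$. In particular, $\theta_k=dP_k/dP$, and (a) holds.

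For the $\nu$-th evaluation of the patient sequence, let $Z_\nu\in\Delta(\mathcal A)$ be the weighted frequency of the action tuples along the play. Along a subsequence, $Z_\nu$ converges weak-star in $L^\infty(P)$ to some $Z\in\Delta(\mathcal A)$. Thus $E[\varphi\,c(Z_\nu)]\to E[\varphi\,c(Z)]$ for every integrable $\varphi$ and every function $c$ on $\mathcal A$. The weight of any fixed period tends to zero. We consider four kinds of deviations.

*Switching to a safe action.* Suppose that an informed player has an action that keeps his cost $c$ in scenario $k$ at most $v$. Let $D$ be an event determined by $h_t$. The player can follow $\mathbf x$, except that on $D$ he uses the safe action after period $t$. Letting $\nu\to\infty$ in the equilibrium condition gives $E[\theta_k(c(Z)-v);D]\le\epsilon$. Such events approximate every measurable event, so

$$E[\theta_k(c(Z)-v)^+]\le\epsilon. \tag{6}$$

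*Switching to a best response.* After period $t$, player 3 can repeat forever an action determined by $h_t$. Such choices approximate in probability any action chosen as a measurable function of the whole play. His cost does not depend on the actions of the others, so

$$E\Big[\sum_kp_k\theta_kc^3_k(Z)-\min_{j,d}\sum_kp_k\theta_kc^3_k(j,d)\Big]\le\epsilon. \tag{7}$$

*Imitating another scenario.* Player 1 in scenario $A$ can use $x^1_B$, and player 2 in scenario $B$ can use $x^2_A$. Each of these deviations produces $P_{BA}$. Adding the two equilibrium conditions and using (1) gives

$$1-\int\sigma(Z_\nu)\,dP_{BA}\ \ge\ E[\theta_A\lambda(Z_\nu)-\theta_By(Z_\nu)]-2\epsilon.$$

Since $\sigma\ge0$, the integral is at least $E[m_{BA}\sigma(Z_\nu)]$. Substituting $\lambda=y+1-\sigma$ and letting $\nu\to\infty$ gives (4) up to $2\epsilon$. Likewise, player 1 in scenario $B$ and player 2 in scenario $C$ can each produce $P_{CB}$. Since $\tau\ge0$, this gives (5) up to $2\epsilon$.

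*Avoiding the signals of another scenario.* Consider player 1 in scenario $k$, and fix $l\in K$ and $M>1$. On histories with $f_k(h)>0$ we construct a function $r$, equal to 1 at the empty history, such that

$$\min\{f_l(h)/f_k(h),M\}\le r(h)\le M. \tag{8}$$

Suppose that $r(h)$ is defined. For each move $e$ with $x^1_k(e\mid h)>0$, let

$$r_0(e)=\min\Big\{\frac{f_l(h)\,x^1_l(e\mid h)}{f_k(h)\,x^1_k(e\mid h)},\,M\Big\}.$$

The mean of $r_0$ under $x^1_k(\cdot\mid h)$ is at most $\min\{f_l(h)/f_k(h),M\}\le r(h)$. Hence some convex combination of $r_0$ and the constant $M$ has mean exactly $r(h)$. Call it $r(h,e)$, and assign this value to every successor of $h$ in which player 1 chose $e$. Then (8) is preserved, and $r(h_t)$ is a bounded $P_k$-martingale. Its limit satisfies $\theta_kr_\infty\ge\min\{m_{lk},M\theta_k\}$.

At histories with $r(h)<M$, let player 1 choose $e$ with probability

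$$x^1_k(e\mid h)\,\frac{M-r(h,e)}{M-r(h)}.$$

These numbers sum to one, and histories with $r(h)=M$ are never reached. The resulting play has density $(M-r_\infty)/(M-1)$ with respect to $P_k$. With $c=c^1_k(Z)$, the equilibrium condition gives $E[\theta_kr_\infty c]\le E[\theta_kc]+(M-1)\epsilon$. Therefore

$$E[\min\{m_{lk},M\theta_k\}\,c^+]\le E[\theta_kc]+M\,E[\theta_kc^-]+M\epsilon. \tag{9}$$

The same construction applies to player 2.

Finally, let $\epsilon\to0$. The distributions of $(m,Z)$ are tight, because $Em_{kl}\le1$. Take a weak limit along a subsequence. Property (a) is preserved, since $\theta$ is bounded. The integrands in (6), (7) and (9) are bounded and continuous, and the priors converge to the uniform prior. Hence (7) gives (b), and (6) together with (2) gives (c). In (4) and (5), the left integrands are continuous and nonnegative, and the right integrands are continuous and bounded. This gives (d). Inequality (9) holds in the limit for every $M$, with $\epsilon=0$. Under the hypothesis of (e), $E[\theta_kc^-]=0$, and letting $M\to\infty$ gives (e). □

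In the rest of this section, $(m,Z)$ has the properties of Lemma 1. We say that a tuple is *used* if $Z$ gives it positive probability. Define the events

$$\mathrm{Low}=\{\theta_A>0,\ \theta_C\le\theta_A/R\},\qquad \mathrm{High}=\{\theta_A>0,\ \theta_C\ge R\theta_A\}.$$

**Lemma 2.** *Almost surely, one of the following three cases occurs.*

*(i) $\theta_A=0$, and $\theta_B\xi=\theta_By=\theta_C\xi=\theta_C\tau=0$.*

*(ii) Low occurs, and $\sigma=1$, $0\le\lambda=y\le2$, $\xi\le1$ and $\theta_C\tau=R\theta_A\zeta$. If $\theta_A>\rho\theta_B$, then $\xi=1$, $y=2$ and $\zeta=0$. If $\theta_A\le\rho\theta_B$, then*

$$\theta_A-\theta_B/N\le\rho\theta_B\xi\le\theta_A, \tag{10}$$

*and $y>0$ only if $\theta_A=\rho\theta_B$.*

*(iii) High occurs, and $\tau=0$, $\xi\le2\zeta\le2$, $\sigma\le\rho/2$, $y\ge0$ and $\theta_A\sigma=\rho\theta_B\xi$. Moreover, $\zeta>0$ only if $\theta_C=R\theta_A$, and $y>0$ only if $\theta_A\ge2\theta_B$.*

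**Proof.** We use (b), (c) and the table throughout.

Let $\theta_A=0$. If $\theta_B>0$, only $j=0$ is used. Then $\xi=0$ and $y\le0$, so $y=0$. If $\theta_C>0$, only $d=3$ is used, so $\xi=\tau=0$. This is case (i).

Next we exclude $\theta_A/R<\theta_C<R\theta_A$. There, only $d\in\{1,2\}$ and $a^1=1$ are used, and $\zeta\le1$ forces $a^2=1$. If $\theta_B=0$, then $j=L+1$ and $\lambda=3$, contrary to (c). If $\theta_B>0$, then (c) gives $y-4\xi+4\ge0$. However, $y-4\xi+4<0$ in each of the four rows with $d\in\{1,2\}$ when $a^1=a^2=1$.

Suppose that Low occurs. Only $d\in\{0,1\}$ is used, so $\sigma=1$, $\lambda=y$ and $\tau=R^2\zeta$. If $d=1$ is used, then $\theta_C=\theta_A/R$ and $a^1=1$; otherwise $\zeta=0$. Hence $\theta_C\tau=R\theta_A\zeta$. There are two subcases.

- If $\theta_A>\rho\theta_B$, only $j\ge L$ is used. A used tuple has $\lambda=2$ if $d=0$, and $\lambda=3$ if $d=1$. By (c), $d=1$ is not used, so $\xi=1$, $y=2$ and $\zeta=0$.
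- If $\theta_A\le\rho\theta_B$, then $\theta_B>0$, so $\xi\le1$ and $y\ge0$. Every used tuple has $L\xi\ge j\ge N\theta_A/\theta_B-1$, which gives the left inequality in (10). When $\theta_A=\rho\theta_B$, the right inequality is $\xi\le1$. When $\theta_A<\rho\theta_B$, every used tuple has $j<L$, $L\xi=j\le N\theta_A/\theta_B$ and $y\le0$. This gives the right inequality and $y=0$.

Suppose that High occurs. Only $d\in\{2,3\}$ and $a^1=1$ are used, so $\tau=0$, $\xi\le2\zeta\le2$ and $\sigma=\rho\xi/2$. If $\zeta>0$, then $d=2$ is used and $\theta_C=R\theta_A$. There are three subcases.

- If $\theta_A>2\theta_B$, only $j=L+1$ is used. The bound $\lambda\le2$ excludes $d=2$, so $\xi=0$ and $y=1$.
- If $\theta_A<2\theta_B$, only $j\le L$ is used. Then $\xi=0$ and $y\le0$, so $y=0$.
- If $\theta_A=2\theta_B$, then $\xi\le1$ and $y\ge0$ by (c).

Each subcase gives the remaining assertions of (iii). □

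By Lemma 2, $\lambda\ge0$ on $\{\theta_A>0\}$. Lemma 1(e) therefore gives

$$E[m_{AB}\,\xi;\ \theta_B>0]\le E[\theta_B\xi], \tag{11}$$

$$E[m_{AC}\,\zeta;\ \theta_A>0]\le E[\theta_A\zeta], \tag{12}$$

$$E[m_{CA}\,\lambda;\ \theta_A>0]\le E[\theta_A\lambda]. \tag{13}$$

The five incompatible inequalities are (4), (5) and (11)–(13). We first combine (4) and (11), which nearly determine the costs in scenarios $A$ and $B$. Put

$$U=\theta_A\sigma,\qquad V=\rho\theta_B\xi.$$

Lemma 2 gives $0\le V\le U\le\theta_A$. On $\{\theta_A>0\}$, let $F=m_{BA}/\theta_A$. This is the likelihood ratio of $B$ against $A$ contributed by the moves of player 1. If $\theta_A\theta_B>0$, then (a) gives $F>0$ and $m_{AB}=\theta_B/F$. Let $H=1-1/F$ when $\theta_A>0$ and $F>1$, and let $H=0$ otherwise.

**Lemma 3.** *We have*

$$E[VH]\le0.001,\qquad E[\theta_A\lambda]\le0.052,\qquad E[\theta_B\xi]\ge0.94.$$

**Proof.** By (4) and (11), the random variable

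$$\Phi=\sigma(m_{BA}-\theta_A)+\rho\xi\,(m_{AB}\mathbf 1_{\{\theta_B>0\}}-\theta_B)+(\theta_A-\theta_B)y$$

has $E\Phi\le0$. We claim that

$$\Phi\ \ge\ VH^2+\frac{\eta}{\rho}\,\theta_Ay-\frac{\theta_B}{N}. \tag{14}$$

If $\theta_A=0$, then $\Phi=\sigma m_{BA}\ge0$ and the claim holds. Let $\theta_A>0$. If $V>0$, the first two terms of $\Phi$ add up to

$$U(F-1)+V\Big(\frac1F-1\Big)=V\frac{(F-1)^2}{F}+(U-V)(F-1)\ \ge\ VH^2-(U-V).$$

If $V=0$, they add up to $U(F-1)$, and the same lower bound holds. It remains to show that

$$(\theta_A-\theta_B)y-(U-V)\ \ge\ \frac\eta\rho\,\theta_Ay-\frac{\theta_B}{N}.$$

On High, $U=V$ and $(\theta_A-\theta_B)y\ge\theta_Ay/2$. On Low with $\theta_A\le\rho\theta_B$, we have $U-V\le\theta_B/N$ and $(\theta_A-\theta_B)y=\eta\theta_Ay/\rho$. On Low with $\theta_A>\rho\theta_B$, we have $\xi=1$ and $y=2$. The left side is then

$$\theta_A-(1-\eta)\theta_B\ \ge\ 2\eta\theta_A/\rho=\eta\theta_Ay/\rho.$$

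This proves (14).

The first two terms on the right of (14) are nonnegative. Taking expectations gives

$$E[VH^2]\le1/N,\qquad E[\theta_Ay]\le\rho/(\eta N)<0.002.$$

Since $EV\le1$, the Cauchy–Schwarz inequality gives $E[VH]\le N^{-1/2}=0.001$.

On High, $\theta_A\le\theta_C/R$, so $E[\theta_A;\mathrm{High}]\le0.05$. We have $\lambda=y$ on Low and $\lambda\le y+1$ on High. Hence $E[\theta_A\lambda]\le0.052$.

Finally, $V\ge\theta_A(1-y/2)-\theta_B/N$ on Low, by (10) or because $y=2$. Thus $\rho E[\theta_B\xi]=EV\ge0.95-0.001-1/N$, which gives the last bound. □

**Theorem 1.** *There is $\epsilon_0>0$ such that $\Gamma$ has no patient $\epsilon_0$-equilibrium for any prior with $\max_k|p_k-1/3|\le\epsilon_0$ and any finite message sets. In particular, with the uniform prior, $\Gamma$ has neither a uniform equilibrium nor a uniform $\epsilon_0$-equilibrium.*

**Proof.** Otherwise the hypothesis of Lemma 1 holds, and Lemmas 2 and 3 apply. Let

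$$\Psi=\tau(m_{CB}-\theta_C)-\theta_C\xi+R\zeta\,(m_{AC}\mathbf 1_{\{\theta_A>0\}}-\theta_A).$$

By (5), (12) and Lemma 3,

$$E\Psi\le-E[\theta_B\xi]\le-0.94. \tag{15}$$

We bound $\Psi$ from below in each case of Lemma 2. If $\theta_A=0$, then $\Psi=\tau m_{CB}\ge0$. On $\{\theta_A>0\}$, write $G=m_{AC}/\theta_A$.

Suppose that Low occurs. Then $\theta_C\xi\le\theta_A/R$. We claim that

$$\Psi\ \ge\ -\theta_A/R-2R\,(\eta\theta_A+VH+\theta_B/N). \tag{16}$$

If $\zeta=0$, then $\tau=0$ and the claim holds. If $\zeta>0$, then $\theta_A\le\rho\theta_B$ and $\theta_C>0$, so all entries of $m$ are positive by (a). Put $G'=m_{CB}/\theta_C$. Since $\theta_C\tau=R\theta_A\zeta$,

$$\Psi=-\theta_C\xi+R\theta_A\zeta\,(G+G'-2).$$

The rank-one identity gives

$$GG'=\frac{m_{AB}}{\theta_A}=\frac{\theta_B}{\theta_AF}\ge\frac1{\rho F}.$$

It follows that

$$G+G'\ \ge\ 2(\rho F)^{-1/2}\ \ge\ 2\min\{1,1/(\rho F)\}\ \ge\ 2(1-\eta-H).$$

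Now (16) follows from $\zeta\le1$, $H\le1$ and the bound $\theta_A\le V+\theta_B/N$ in (10).

Suppose that High occurs. Then $\lambda=y+1-\sigma\ge1-\rho/2>0.49$. We claim that

$$\Psi\ \ge\ -5\,m_{CA}\lambda. \tag{17}$$

If $\zeta=0$, then $\xi=0$ and $\Psi=0$. If $\zeta>0$, then $\theta_C=R\theta_A$, and (a) gives $G>0$ and $m_{CA}=\theta_C/G$. Using $\xi\le2\zeta$, $\zeta\le1$ and $G(3-G)\le9/4$, we obtain

$$\Psi\ \ge\ -\theta_C\zeta\,(3-G)\ \ge\ -\frac94\,\frac{\theta_C}{G}=-\frac94\,m_{CA}.$$

This implies (17).

We take expectations over the three cases and apply (13) and Lemma 3:

$$\begin{aligned}
-E\Psi&\le\frac1R+2R\Big(\eta+E[VH]+\frac1N\Big)+5E[\theta_A\lambda]\\
&\le0.05+40\,(0.002001)+0.26<0.4.
\end{aligned}$$

This contradicts (15). □

By [11], no such example with two informed players and one uninformed player has only two scenarios. The exact relations among the costs of $\Gamma$ are convenient for the proof, but the failure of existence does not depend on them.

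**Corollary 1.** *Suppose that every cost of $\Gamma$ is changed by at most $\epsilon_0/4$. For the priors and message sets of Theorem 1, the resulting game has no patient $\epsilon_0/2$-equilibrium. Thus uniform equilibria fail to exist on a nonempty open set of costs and priors.*

**Proof.** The gain from any deviation changes by at most $\epsilon_0/2$. A patient $\epsilon_0/2$-equilibrium of the new game would therefore be a patient $\epsilon_0$-equilibrium of $\Gamma$. □

## 4. A security application

We now remove the prior, in the spirit of the distribution-free inspection model of [8]. Player 3 is an inspector, and players 1 and 2 are operators who know the scenario. The inspector knows only that it belongs to $K$, and he minimizes the largest of his three expected costs. A *robust $\epsilon$-equilibrium* is defined as in Section 2, with this criterion for player 3. The scenario stays fixed during the play, whereas the recursion in [8] takes a worst case at each visit to a state.

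The stochastic game $\Gamma^*$ has an initial state and three sites, labeled $A,B,C$. In the initial state, which we count as period 0, no costs are incurred. The only choice there is the inspector's public selection of a site $b$. The process then stays at $b$, and the stage game of $\Gamma$ is played from period 1 on. In scenario $k$, the inspector's cost in each period is increased by

$$W\,(1-3\cdot\mathbf 1_{\{b=k\}}).$$

Thus scenario $k$ is the one in which site $k$ most needs his presence. With $D=\max_{k,j,d}|c^3_k(j,d)|$, we take $W=(2D+1)/\epsilon_0$. As in the traveling inspector model, the transitions are deterministic and are controlled by the inspector alone. Unlike that model, the inspector cannot move between sites.

**Corollary 2.** *For $\epsilon=\min\{1,\epsilon_0/6\}$, no strategy profile of $\Gamma^*$ is a robust $\epsilon$-equilibrium along a patient sequence of evaluations.*

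**Proof.** Suppose that $\mathbf x$ is such a profile, and consider the $\nu$-th evaluation. Let $v$ be the inspector's worst-case cost under $\mathbf x$. The cost vectors $J\in\mathbb R^K$ that he can obtain against the operators' strategies form a convex set. None of them has all its coordinates below $v-\epsilon$. By separation, there is $p^\nu\in\Delta(K)$ such that $p^\nu\cdot J\ge v-\epsilon$ for all of them.

The choice of the site is independent of the scenario, so the added costs sum to zero over the three scenarios. Hence $v\ge-D$. Choosing site $b$ with certainty gives $p^\nu\cdot J\le D+W(1-3p^\nu_b)$. It follows that

$$p^\nu_b\le\frac13+\frac{2D+1}{3W}=\frac{1+\epsilon_0}{3}$$

for every $b$. Therefore $\max_b|p^\nu_b-1/3|\le\epsilon_0$.

Pass to a subsequence along which $p^\nu\to p$. The inspector's expected cost under $\mathbf x$ is at most $v$ for every prior. For large $\nu$, the profile $\mathbf x$ is therefore a $2\epsilon$-equilibrium when he holds the prior $p$. Some site is chosen with probability at least $1/3$, and this probability is the same in every scenario. After that choice, the added cost no longer depends on the actions. The continuation of $\mathbf x$ at this site is thus a patient $6\epsilon$-equilibrium of $\Gamma$ with prior $p$. This contradicts Theorem 1. □

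The uncertainty set in Corollary 2 consists of the three scenarios themselves. We make no claim about the game in which the operators may also be told any convex combination of them.

For each fixed discount factor, $\Gamma$ and $\Gamma^*$ have equilibria by the usual fixed point argument. Our results show that these equilibria must be tuned to the discount factor. Whatever inspection plan and operator strategies are proposed, some player can gain a fixed amount by deviating once the interaction is long enough.
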